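# Block Matching on Pure Speckle: Spurious Rank and the Critical Size of the Search Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the singular values of a block-matched patch matrix are when the image contains nothing but speckle. A nonlocal low-rank denoiser selects, among $M$ overlapping patches of $m$ pixels, the $n\asymp m$ patches closest to a noisy reference patch. If the resulting matrix had independent entries, its norm would be of order $\sqrt m$. We prove that, when each patch is normalized to mean zero, no search window of polynomial size gives this order. There is a critical window $M=n(\log m)^{1/\kappa}$, where $1/\kappa=5.25\ldots$ for single-look speckle. Below it, overlap creates $m^{1-o(1)}$ singular values much larger than $\sqrt m$. Above it, selection creates exactly one. The smallest attainable squared norm is asymptotic to an explicit multiple of $n\log\log m$. Subtracting the mean patch of the group restores the order $\sqrt m$ above the critical window, but not below it. The main tool is a trace estimate that allows the columns to overlap and to be chosen by the noise itself.

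## 1 Introduction

We study the patch matrices of nonlocal low-rank denoising on a flat image with multiplicative noise. Our starting point is the model of Liu, Lu, Shen, Xu and Xu [1] and its proximal alternating reweighted minimization (PARM) algorithm. The practical version of that algorithm starts from the noisy image and groups patches with the similarity measure of [2]. It then normalizes the log-transformed patch matrix to mean zero and thresholds its singular values, in the manner of [3]. The singular values that survive are taken to be image structure. We ask how much of this structure block matching manufactures on its own, and whether a good choice of the search window prevents it.

Earlier work on the noise in patch matrices includes independent-entry models, studies of selection bias, and studies of overlap. An $m\times n$ matrix with i.i.d. centered entries of variance $\nu^2$ and finite fourth moment has norm asymptotic to $\nu(\sqrt m+\sqrt n)$ [4]. Hu et al. [5] calibrate a speckle denoiser on this value, and note that overlap and adaptive matching depart from the model. The oracle bounds of Wang et al. [6] also assume independent noise and leave the grouping outside the analysis.

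Selection bias was identified by Frosio and Kautz [7], who showed in a toy model that nearest neighbors are biased toward the noise of the reference patch. Balanov, Zabatani and Bendory [8] proved that patches picked from pure noise by template matching reproduce the templates. These results concern averages of the selected patches and do not bound the singular values that remain.

Overlap has been studied for fixed patch positions. Mäkinen, Azzari and Foi [9] computed its effect on transform-domain variances. A complete set of overlapping patches forms a Hankel matrix, whose norm is of order $\sqrt{m\log m}$ in one dimension [10]; see [11, 12] for sharp constants in the Toeplitz setting. Gaussian block-Hankel matrices with sufficiently many independent blocks have no such excess [13]. For Gaussian noise and arbitrary fixed positions, the inequalities of [14] give the order $\sqrt m$ when each pixel is used $O(m/\log^3m)$ times.

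Block matching couples the two effects. A larger window spreads the patches out, but it also makes the selection more extreme. Moreover, the selected positions form clusters, which determine the critical window. We know of no earlier analysis of this interaction.

Our contributions are as follows. Put $K=M/n$, and let $\kappa\in(0,1)$ and $\varrho>0$ be the constants in (2.2).

- For the block-matched matrix $\mathbf Y$ with mean-zero patches, we prove that, in probability,
$$\|\mathbf Y\|^2/n=(2\varrho^2+o(1))\log K+K^{-\kappa}(\log m)^{1+o(1)}.$$
The best window therefore gives $(2\varrho^2/\kappa+o(1))\log\log m$.
- We show that the rank after thresholding at a large multiple of $\sqrt m$ falls from $m^{1-o(1)}$ to one at $K=(\log m)^{1/\kappa}$. It falls to zero if the mean patch is subtracted.
- For any $n$ fixed positions, we show that the squared norm is of order $m+n+\Delta\log m$, where $\Delta$ is the largest number of patches that share a pixel.

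Section 2 sets up the model. Section 3 develops the trace estimate and treats fixed positions. Section 4 analyzes block matching. Section 5 gives the consequences for thresholding and evaluates the constants, and section 6 concludes.

## 2 Patch Matrices of a Flat Image

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_j$ for the $j$th largest singular value. The vector $\mathbf 1$ has all entries one, and $\boldsymbol\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$ in the appropriate dimension. The standard normal tail is $\bar\Phi$.

A flat $L$-look image is $u_0\eta_s$, $s\in\mathbb Z^2$, where the $\eta_s$ are independent Gamma variables with shape $L$ and mean one. Up to a constant, its logarithm is the field
$$x_s=\log\eta_s-\mathbb E\log\eta_s .$$
Let $X,X'$ be independent copies of $x_s$, with variance $\nu^2$. They have a finite exponential moment.

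Let $P=\{0,\dots,\ell-1\}^2$ and $m=\ell^2$. The patch at position $t$ is $\mathbf x_t=(x_{t+p})_{p\in P}$, and the reference patch is $\mathbf r=\mathbf x_0$. For a finite set $E\subset\mathbb Z^2$, the patch matrix $R_E(x)$ has columns $\mathbf x_t$, $t\in E$. Its largest pixel count is
$$\Delta(E)=\max_s\#\{t\in E:s\in t+P\}.$$

The search window $\Lambda$ is a square of $M$ positions centered at $0$. Up to a constant factor, the similarity measure of [1, 2] is
$$\sum_{p\in P}\phi(x_{t+p}-x_p),\qquad \phi(y)=\log\big(2\cosh(y/2)\big).$$
Block matching returns the set $T$ of the $n$ positions in $\Lambda$ at which this sum is smallest. In particular $0\in T$. Normalization to mean zero can be read in two ways, and we treat both:
$$\mathbf Y=\boldsymbol\Pi R_T(x),\qquad \mathbf Y^\circ=R_T(x)\boldsymbol\Pi .\tag{2.1}$$
The first subtracts from each patch its own mean, and the second subtracts the mean patch of the group. Neither depends on $u_0$.

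We let $\ell\to\infty$ under the following standing assumption.

**(A)** $L$ and $C_0$ are fixed, $m\le n\le C_0m$, and $n\le M\le m^{C_0}$.

An event holds *with high probability* (w.h.p.) if its probability tends to one. Positive constants $c,C$ may depend on $L$, $C_0$ and, unless we say otherwise, on other fixed parameters. Inequalities are meant for large $m$. When we distinguish cases by the size of $K=M/n$, we tacitly pass to subsequences.

Define
$$h(x,y)=\frac{\mathbb E\phi(X-y)-\phi(x-y)}{c_L},\qquad a(x)=\mathbb Eh(x,X'),\qquad b(x,y)=h(x,y)-a(x),$$
where $c_L>0$ is chosen so that $\mathbb Eh(X,X')^2=1$. Put $\psi(y)=\mathbb E[Xh(X,y)]$ and
$$\alpha=\mathbb Ea(X)^2,\qquad \kappa=\frac{(1-\sqrt\alpha)^2}{1-\alpha}=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad \varrho^2=\operatorname{Var}\psi(X).\tag{2.2}$$

**Lemma 2.1.** The functions $h,a,b$ are bounded by $C(1+|x|)$, uniformly in $y$. The function $b$ is centered in each variable, $\mathbb Eb(X,X')^2=1-\alpha$, and $0<\alpha<1$. The function $\psi$ is bounded and strictly increasing.

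*Proof.* The bounds hold because $\phi$ is Lipschitz. The centering follows from the definitions and gives $\mathbb E[a(X)b(X,X')]=0$. We have $\alpha>0$ because $a(x)\to-\infty$ as $|x|\to\infty$. We have $\alpha<1$ because $\partial_x\partial_yb=\phi''(x-y)/c_L>0$. Finally, $c_L\psi'(y)=\operatorname{Cov}(X,\phi'(X-y))>0$. ∎

The set $T$ consists of the positions with the $n$ largest *scores*
$$S_t=A_t+B_t,\qquad A_t=\frac1{\sqrt m}\sum_{p\in P}a(x_{t+p}),\qquad B_t=\frac1{\sqrt m}\sum_{p\in P}b(x_{t+p},x_p).$$
The field $A_t$ varies on the scale of a patch, while the $B_t$ are nearly uncorrelated. Peaks of $A_t$ therefore attract clusters of selected positions. This is the source of the exponent $\kappa$.

## 3 Trace Estimate and Fixed Patch Positions

### 3.1 Preliminaries on sums of independent variables

If $\xi$ is a centered complex function of $X$ with $|\xi|\le\lambda(1+|X|)$ and $\lambda$ is small, Taylor's formula gives
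$$\log\mathbb Ee^{\xi}=\tfrac12\mathbb E\xi^2+O(\lambda^3).\tag{3.1}$$
All Chernoff bounds below come from (3.1). We also use four known results. In the first two, a *sum* means $m^{-1/2}\sum f_s(x_s)$, with $O(m)$ centered real terms satisfying $|f_s(x)|\le C(1+|x|)$.

**(P1)** (Cramér's theorem [17, Ch. VIII].) A sum of variance $v^2\ge c$ exceeds $vy$ with probability $(1+o(1))\bar\Phi(y)$, uniformly for $0\le y\le C\sqrt{\log m}$.

**(P2)** (Berry–Esseen theorem [18].) Consider one or two sums whose covariance matrix is at least $c\mathbf I$. The probability of a product of half-lines differs from its Gaussian value by $O(m^{-1/2})$.

**(P3)** (Cairoli's inequality [19].) Let $W_{jk}$ be the rectangular partial sums of a finite array of independent centered variables with total $W$. Then $\mathbb E\max_{j,k}e^{\lambda W_{jk}}\le16\,\mathbb Ee^{\lambda W}$.

**(P4)** ([16, Theorem 1.1].) Let $\mathbf B$ consist of $m$ fixed rows of an $N\times N$ circulant matrix generated by independent random signs. Suppose $m\ge C\delta^{-2}s\log^2s\log^2N$, with $C$ a universal constant. Then, with probability at least $1-N^{-\log N\log^2s}$, every submatrix $\mathbf B'$ of at most $s$ columns satisfies $\|\mathbf B'^\top\mathbf B'-m\mathbf I\|\le\delta m$.

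### 3.2 A trace estimate under exponential tilts

Put $k=\lceil\log m\rceil$. Given $\boldsymbol\mu\in\mathbb R^P$, let $\mathbf y_t=\mathbf x_t-\boldsymbol\mu$. For $\mathbf t=(t_1,\dots,t_k)\in(\mathbb Z^2)^k$, let $U(\mathbf t)$ be its set of entries, and put
$$\mathcal C(\mathbf t)=\prod_{j=1}^k\langle\mathbf y_{t_j},\mathbf y_{t_{j+1}}\rangle,\qquad t_{k+1}=t_1 .$$

A *tilt* is a finite sum $Z=\sum_sZ_s(x_s)$ of centered complex variables with $|Z_s(x)|\le m^{-2/5}(1+|x|)$. Write $\mathbb E_Zf=\mathbb E[fe^Z]/\mathbb Ee^Z$. This is integration against a product of complex measures of mass one, and
$$\mathbb E_Zx_s=\mathbb E[x_sZ]+O(m^{-4/5}).\tag{3.2}$$

The squares $\ell j+P$, $j\in\mathbb Z^2$, are called *cells*. For a cell $Q$, let $H_Q$ be the maximum of $\|\mathbb E_Z\mathbf y_t\|$ over $t\in U(\mathbf t)\cap Q$, or zero if this set is empty. Fix $c_0>0$ and define
$$\mathcal H=\sum_QH_Q^2,\qquad \Xi(\mathbf t)=\sup\ e^{-c_0\mathcal H}\,|\mathbb E_Z\mathcal C(\mathbf t)|,$$
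where the supremum is over all tilts and all $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_\infty\le m^{-2/5}$.

**Definition 3.1.** Let $N\ge m$. A function $w\ge0$ on finite subsets of $\mathbb Z^2$, with $w(\emptyset)=1$, is *$N$-spread* if for all $|U|<k$ and all $t'\in\mathbb Z^2$,
$$w(U\cup\{t'\})\le w(U),\qquad \sum_tw(U\cup\{t\})\le Nw(U),\qquad\sum_{|t-t'|_\infty<\ell}w(U\cup\{t\})\le\frac Nk\,w(U).$$

**Lemma 3.1.** If $w$ is $N$-spread, then $\sum_{\mathbf t}w(U(\mathbf t))\,\Xi(\mathbf t)\le(CN)^{k+1}$.

The last step of the proof compares the sum with a moment of a small Gaussian matrix. This device is due to Bandeira and van Handel [15], who used it for independent entries.

*Proof.* **Step 1: expansion.** Write
$$\mathcal C(\mathbf t)=\sum_{p_1,\dots,p_k\in P}\ \prod_j\mathbf y_{t_j}(p_j)\,\mathbf y_{t_{j+1}}(p_j).$$
The $2k$ factors are the edges of a cycle whose vertices are alternately *column vertices* $t_j$ and *row vertices* $p_j$. An edge with endpoints $t,p$ carries the pixel $t+p$.

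The moment–cumulant formula expands $\mathbb E_Z$ of each product over the partitions $\pi$ of the edges. A singleton contributes $\mathbb E_Z\mathbf y_t(p)$, which has modulus at most $m^{-1/3}$ by (3.2). A block of size $j\ge2$ contributes zero unless its edges carry the same pixel. In that case it contributes at most $C^jj!$, since $\log\mathbb E_Ze^{\zeta x_s}$ is analytic and bounded on a fixed disc.

Let $d$ be the number of singletons, and let $g=\sum_{I\in\pi}(|I|-2)_+$ be the *excess* of $\pi$. Then $|\pi|=k+(d-g)/2$, and the blocks of size at least two together contribute at most $C^k(2k)^g$.

**Step 2: the sum over rows.** Link two row vertices if they have edges in a common block. Let $V$ be the number of resulting connected classes. Consider a class with $v$ vertices, $d_0$ singletons and excess $g_0$. Its other blocks cover $2v-d_0$ edges and connect $v$ vertices, so
$$g_0=2\sum(|I|-1)-\sum|I|\ge2(v-1)-(2v-d_0)=d_0-2 .$$
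Consequently $V':=V-(d-g)/2\ge0$.

For fixed $\mathbf t$, one row index in a class determines all the others. The sum over this index of the moduli of the products of singleton factors is at most
$$m^{1-d_0/2+(d_0-2)_+/6}\prod(1+H_Q).$$
Here the product runs over the singletons of the class, and $Q$ is the cell containing the column position of the singleton. For $d_0\le2$ this follows from the Cauchy–Schwarz inequality. Each further singleton is bounded by $m^{-1/3}$.

Let $d_Q$ count the singletons whose column position lies in $Q$. Multiplying over the classes gives the bound $m^{V'-g/3}\prod_Q(1+H_Q)^{d_Q}$.

We have $(1+H)^je^{-c_0H^2}\le C^j\sqrt{j!}$. Moreover, $\sqrt{j!}$ is at most the number $I_j$ of partial matchings of $j$ objects, by induction from $I_j=I_{j-1}+(j-1)I_{j-2}$. Hence
$$\Xi(\mathbf t)\le C^k\sum_{\pi,\tau}(2k)^gm^{V'-g/3}\,1\{\mathbf t\text{ is compatible with }(\pi,\tau)\}.\tag{3.3}$$
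Here $\tau$ runs over the partial matchings of the singletons of $\pi$. Compatibility means two things: some $(p_j)\in P^k$ makes the pixel constant on each block, and singletons matched by $\tau$ have column positions in a common cell.

**Step 3: the sum over columns.** Consider the real vectors $(t_j,p_j)_j\in\mathbb R^{2k}$ whose edge sums are constant on the blocks of $\pi$. The map from vertex values to edge sums has a one-dimensional kernel, so this space has dimension at most $|\pi|+1$. Its projection onto the $t$-coordinates has a kernel of dimension $V$. The image $\mathcal T$ therefore satisfies
$$\dim\mathcal T\le|\pi|+1-V=k+1-V'.$$
Both spatial coordinates of a compatible $\mathbf t$ lie in $\mathcal T$.

Link two column vertices if they have edges in a common block of $\pi$ or a common pair of $\tau$. Let $W$ be the number of classes. In a compatible $\mathbf t$, linked vertices are at sup-distance less than $\ell$. Order the column vertices class by class, so that each vertex except the first of its class is linked to an earlier one.

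Call a vertex *free* if its coordinate on $\mathcal T$ is not a linear function of the earlier coordinates. There are $\dim\mathcal T$ free vertices. The first vertex of every class is free, because the indicator of the class lies in $\mathcal T$.

Now sum $w(U(\mathbf t))$ over compatible $\mathbf t$, taking the vertices in reverse order. By Definition 3.1, the first vertex of a class costs a factor $N$, any other free vertex costs $N/k$, and a vertex that is not free costs $1$. The sum is thus at most $k^W(N/k)^{k+1-V'}$. Since $m\le N$ and $V'\ge0$, (3.3) gives
$$\sum_{\mathbf t}w(U(\mathbf t))\Xi(\mathbf t)\le C^k(N/k)^{k+1}\sum_{\pi,\tau}(2km^{-1/3})^gk^{V'+W}.\tag{3.4}$$

**Step 4: Gaussian comparison.** Break all blocks of size at least three into singletons, keeping $\tau$. These blocks contain at most $3g$ edges. So at most $(4k^2)^{3g}$ partitions of excess $g$ have the same image. The operation does not decrease $V$ or $W$, and it decreases $V'$ by at most $2g$. Since $k^9m^{-1/3}\to0$, the last sum in (3.4) is at most twice its part with $g=0$.

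By Wick's formula, that part equals
$$\sum_{\pi,\tau:\ g=0}k^{V-d/2+W}=\mathbb E\operatorname{tr}(\boldsymbol\Gamma\boldsymbol\Gamma^\top)^k,\qquad \Gamma_{uv}=G_{uv}+\frac{1+G'_v}{\sqrt k},\quad1\le u,v\le k,$$
where the $G_{uv}$ and $G'_v$ are independent standard normal variables. We have $\|\boldsymbol\Gamma\|\le\|\mathbf G\|+\sqrt k+\|\mathbf G'\|$, and the right side has $L^{2k}$ norm $O(\sqrt k)$. The expectation is therefore at most $k(Ck)^k$. Substituting into (3.4) proves the lemma. ∎

For $D\subset\mathbb Z^2$, let $x1_D$ be the field set to zero outside $D$.

**Corollary 3.1.** For deterministic $D$ and $E$ with $|E|\le m^2$, with probability at least $1-1/m$,
$$\|R_E(x1_D)\|^2\le C\big(m+|E|+\Delta(E)\log m\big).$$

*Proof.* The function $w(U)=1\{U\subset E\}$ is $N$-spread for $N=m+|E|+4k\Delta(E)$. Take $Z=0$ and $\boldsymbol\mu=0$. Jensen's inequality and Lemma 3.1 give
$$\mathbb E\|R_E(x1_D)\|^{2k}\le\mathbb E\|R_E(x)\|^{2k}\le\sum_{\mathbf t\in E^k}\mathbb E\,\mathcal C(\mathbf t)\le(CN)^{k+1}.$$
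Apply Markov's inequality, noting that $N^{1/k}\le C$. ∎

### 3.3 Clusters force large singular values

The following lower bound uses large Fourier coefficients, as in [10]. It holds for all sets of positions at once, so it also applies to positions chosen by the noise.

**Lemma 3.2.** Fix $0<\delta\le1/10$ and a sufficiently small $\gamma>0$. Let $Q$ be a deterministic square of side $\lfloor\gamma\ell\rfloor$. With probability $1-O(m^{-1/4})$, every finite $E$ with $|E\cap Q|\ge m^{1-\delta}$ satisfies
$$\sigma_j(\boldsymbol\Pi R_E(x)\boldsymbol\Pi)^2\ge c\,|E\cap Q|\log m\qquad\text{for all }j\le m^{1-3\delta}.$$

*Proof.* Zero-sum vectors on $E\cap Q$ extend by zero to zero-sum vectors on $E$. We may therefore assume $E\subset Q$. For $\xi\in(2\pi/\ell)P$, put
$$\hat x_t(\xi)=m^{-1/2}\sum_{s\in t+P}x_se^{i\xi\cdot s}.$$
Fix $t_0\in Q$. Choose a set $\Theta$ of at least $m/3$ frequencies such that $\xi+\xi'\not\equiv0\pmod{2\pi}$ for all $\xi,\xi'\in\Theta$, equal or not. The variables $\operatorname{Re}\hat x_{t_0}(\xi)$, $\xi\in\Theta$, are uncorrelated with variance $\nu^2/2$.

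Define $\lambda\asymp\sqrt{\log m}$ by $\bar\Phi(\sqrt2\lambda/\nu)=m^{-\delta}$. The following hold together with probability $1-O(m^{-1/4})$.

1. At least $m^{1-\delta}/4$ frequencies in $\Theta$ have $\operatorname{Re}\hat x_{t_0}(\xi)\ge\lambda$. Indeed, by (P2) their number has mean at least $(1/3-o(1))m^{1-\delta}$ and variance $O(m^{3/2})$.
2. For all $t\in Q$ and all $\xi$, $|\hat x_t(\xi)-\hat x_{t_0}(\xi)|\le\lambda/4$. Each difference involves at most $4\gamma m$ pixels, so for small $\gamma$ the Chernoff bound on its failure probability is $m^{-3}$.
3. $\|R_Q(x)\|^2\le Cm\log m$, by Corollary 3.1.

Parseval's identity gives $\sum_\xi|\sum_{t\in E}e^{-i\xi\cdot t}|^2=m|E|$. Thus the inner sum exceeds $|E|/2$ in modulus for at most $4m^\delta$ frequencies. Discard these from the frequencies in item 1. At least $m^{1-\delta}/5$ remain; call their number $J$.

For a remaining $\xi$, the row vector $m^{-1/2}(e^{i\xi\cdot p})_p$ has zero sum. Its product with $R_E(x)$ is $(e^{-i\xi\cdot t}\hat x_t(\xi))_{t\in E}$. After centering, this product has norm at least
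$$\lambda\sqrt{3|E|/4}-\lambda\sqrt{|E|}/4\ge\lambda\sqrt{|E|}/2 .$$
The $J$ row vectors are orthonormal. Multiplying $\boldsymbol\Pi R_E(x)\boldsymbol\Pi$ by them gives a matrix with $J$ rows, squared Frobenius norm at least $J\lambda^2|E|/4$, and squared spectral norm at most $Cm\log m$. At least $cJ|E|/m\ge m^{1-3\delta}$ of its squared singular values must therefore exceed $\lambda^2|E|/8$. ∎

**Theorem 3.1.** For deterministic $E$ with $1\le|E|\le m^2$, w.h.p.
$$c\big(m+|E|+\Delta(E)\log m\big)\le\|R_E(x)\|^2\le C\big(m+|E|+\Delta(E)\log m\big).$$

*Proof.* The upper bound is Corollary 3.1. A single row or column gives the lower bound $c\max(m,|E|)$. If $\Delta(E)\log m>m$, apply Lemma 3.2 to a square of side $\lfloor\gamma\ell\rfloor$ that contains at least $c\Delta(E)$ points of $E$. ∎

## 4 Analysis of Block Matching

When $K\to\infty$, define the selection level $z$ and the selection bias $\boldsymbol\mu$ by
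$$\bar\Phi(z)=2/K,\qquad\boldsymbol\mu=z\,\psi(\mathbf r)/\sqrt m,$$
where $\psi$ acts entrywise. Then
$$z^2\sim2\log K,\qquad e^{-z^2/2}/z\asymp1/K,\qquad z=O(\sqrt{\log m}).$$

The main results follow from three statements, each of which holds w.h.p. for every fixed small $\varepsilon>0$.

**(H1) Residual bound.** If $K\ge(\log m)^\varepsilon$, then
$$\|R_T(x)-\boldsymbol\mu\mathbf 1^\top\|^2\le Cm\big(1+K^{-\kappa}(\log m)^{1+\varepsilon}\big).$$

**(H2) Alignment bound.** If $K\to\infty$, then $\|\mathbf Y\|^2\ge(2\varrho^2-\varepsilon)n\log K$.

**(H3) Clustering bound.** If $K\le(\log m)^{2/\kappa}$ and $\gamma>0$ is fixed and sufficiently small, then some $\gamma$-tile contains at least $mK^{-\kappa}(\log m)^{-\varepsilon}$ points of $T$.

Here a *$\gamma$-tile* is a square of the grid of mesh $\lfloor\gamma\ell\rfloor$ that meets $\Lambda$. There are $O(K/\gamma^2)$ of them.

### 4.1 Behavior of the scores

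A position is *far* if $|t|_\infty\ge\ell$, and *near* if $0<|t|_\infty<\ell$. Far patches are independent of $\mathbf r$. Write $\mathbb E_{\mathbf r}$ and $\mathbb P_{\mathbf r}$ for conditioning on $\mathbf r$. We call $\mathbf r$ *regular* if, for all far $t,t'\in\mathbb Z^2$, the three quantities
$$\mathbb E_{\mathbf r}A_tB_{t'},\qquad\mathbb E_{\mathbf r}B_tB_{t'}-(1-\alpha)1\{t=t'\},\qquad\|\boldsymbol\Pi\psi(\mathbf r)\|^2/m-\varrho^2\tag{4.1}$$
have modulus at most $m^{-1/3}$. For $P'\subset P$, put $S_t(P')=m^{-1/2}\sum_{p\in P'}h(x_{t+p},x_p)$.

**Lemma 4.1.** W.h.p. $\mathbf r$ is regular. For all $t\ne0$, $P'\subset P$ and $0\le y=O(\sqrt{\log m})$,
$$\mathbb P(S_t(P')\ge y,\ \mathbf r\text{ regular})\le2e^{-y^2/2}.\tag{4.2}$$
If $|P'|\le\gamma m$ with $\gamma$ fixed, then, with $c$ independent of $\gamma$,
$$\mathbb P(S_t(P')\ge y)\le2e^{-cy^2/\gamma}.\tag{4.3}$$

*Proof.* The first two quantities in (4.1) depend only on $t-t'$ and vanish unless $|t-t'|_\infty<\ell$. They have mean zero by Lemma 2.1, and changing one entry of $\mathbf r$ changes them by $O(1/m)$. The bounded differences inequality and a union bound control them. Chebyshev's inequality controls the third.

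Reveal the pixels $s\in P\cup(t+P)$ in increasing order of $s\cdot t$. Then $x_p$ is revealed before $x_{t+p}$, so the terms of $S_t(P')$ are martingale differences. Their conditional variances sum to
$$v=m^{-1}\sum_{p\in P'}\mathbb E_Xh(X,x_p)^2 .$$
By (3.1), $\mathbb E\exp(\lambda S_t(P')-\lambda^2v/2)=1+o(1)$ for $\lambda=O(\sqrt{\log m})$. Regularity gives $v\le1+3m^{-1/3}$, and always $v\le C|P'|/m$. Markov's inequality yields both bounds. ∎

**Lemma 4.2.** Let $K\to\infty$ and fix $\delta>0$. The following hold w.h.p.

(a) Every $t\in T$ has $S_t\ge z$.

(b) Every $t\in\Lambda$ with $S_t\ge(1+\delta)z$ belongs to $T$.

(c) At most $m/\sqrt K$ near positions belong to $T$.

*Proof.* Fix a regular $\mathbf r$, and count the far $t\in\Lambda$ with $S_t\ge z$. By (P1), the count has mean $(2+o(1))n$. Disjoint patches have independent scores. For distinct overlapping far patches, $S_t+S_{t'}$ has variance at most $2+2\alpha+O(m^{-1/3})$, so
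$$\mathbb P_{\mathbf r}(S_t\ge z,\ S_{t'}\ge z)\le2e^{-z^2/(1+\alpha)}.$$
The variance of the count is thus at most $3n+mMK^{-2/(1+\alpha)+o(1)}$. This is $o(n^2)$ because $\alpha<1$. The count exceeds $n$ w.h.p., which proves (a).

By (4.2) and Markov's inequality, w.h.p. only $o(n)$ positions have $S_t\ge(1+\delta)z$, and at most $m/\sqrt K$ near positions have $S_t\ge z$. This proves (b) and (c). ∎

**Lemma 4.3.** Let $K\to\infty$. Fix $\delta>0$ and then a sufficiently small $\gamma>0$. W.h.p., for all $t,t'$ in a common $\gamma$-tile,
$$|A_t|\le(\sqrt\alpha+\delta)z,\qquad|A_t-A_{t'}|\le\delta z .$$

*Proof.* Let $\ell'=\lfloor\gamma\ell\rfloor$. For $0\le u<\ell'$, split
$$[u,u+\ell)=[u,\ell')\cup[\ell',\ell)\cup[\ell,\ell+u).$$
Doing this in both coordinates writes $A_t$, within one tile, as a fixed central sum plus eight rectangular partial sums. Each of the eight is taken from a fixed array of at most $\gamma m$ pixels.

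The central sum has variance at most $\alpha$. Its modulus exceeds $(\sqrt\alpha+\delta/2)z$ with probability $o(1/K)$. By (P3), the probability that one of the other sums exceeds $\delta z/16$ in modulus somewhere in the tile is at most $Ce^{-c\delta^2z^2/\gamma}$, with $c$ independent of $\gamma$. This is $o(1/K)$ for small $\gamma$. Take a union bound over the tiles. ∎

### 4.2 Residual bound

We treat far and near positions separately. For far positions, we write a smooth majorant of the selection rule as a superposition of tilts.

**Proposition 4.1.** Let $K\to\infty$ and fix $0<\varepsilon<\kappa$. W.h.p. the matrix with columns $\mathbf y_t=\mathbf x_t-\boldsymbol\mu$, for far $t\in T$, has squared norm at most $Cm(1+K^{-\kappa+\varepsilon}\log m)$.

*Proof.* Choose $\delta>0$ so small that $a_0=\sqrt\alpha+2\delta<1$ and $\kappa'-\delta>\kappa-\varepsilon$, where
$$\kappa'=\frac{(1-a_0)^2}{1-\alpha},\qquad\beta=\frac{1-a_0}{1-\alpha}.$$
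All expectations and variances in this proof are conditional on a regular $\mathbf r$. All positions are far positions of $\Lambda$.

**Step 1: smooth selection.** Take smooth functions $F,G$ with values in $[0,1]$ as follows. The function $F$ vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. The function $G$ is supported in $[-a_0,a_0]$ and equals one on $[-\sqrt\alpha-\delta,\sqrt\alpha+\delta]$. We choose them in the Gevrey class of order $3/2$, so their $j$th derivatives are bounded by $C^{j+1}(j!)^{3/2}$. Repeated integration by parts gives
$$\Big|\int G(y)e^{-\zeta y}dy\Big|\le Ce^{a_0|\operatorname{Re}\zeta|-|\operatorname{Im}\zeta|^{1/2}},\qquad\Big|\int F(y)e^{-\zeta y}dy\Big|\le Ce^{-|\operatorname{Im}\zeta|^{1/2}}.\tag{4.4}$$
The first bound holds for all $\zeta$, and the second for $\operatorname{Re}\zeta\in\{1,\beta\}$.

Put $f_t=F(z(S_t-z))\,G(A_t/z)$. By Lemmas 4.2 and 4.3, w.h.p. $f_t=1$ for all far $t\in T$. It suffices to bound the norm of $\sum_tf_t\mathbf y_t\mathbf y_t^\top$.

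Given the field, replace the $f_t$ by independent Bernoulli variables with means $f_t$. The trace of the $k$th power is convex on positive semidefinite matrices, so Jensen's inequality gives
$$\mathbb E\operatorname{tr}\Big(\sum_tf_t\mathbf y_t\mathbf y_t^\top\Big)^k\le\sum_{\mathbf t}\mathbb E\Big[\mathcal C(\mathbf t)\prod_{t\in U(\mathbf t)}f_t\Big].\tag{4.5}$$

**Step 2: Laplace inversion.** Fix $\mathbf t$ and write $U=U(\mathbf t)$. Let $U_0\subset U$ be a subset of largest cardinality whose patches are pairwise disjoint, and let $U_1=U\setminus U_0$. Define
$$Z'=z\sum_{t\in U_0}S_t+\beta z\sum_{t\in U_1}B_t,\qquad Z''=\sum_{t\in U}(\omega_tS_t+\omega'_tA_t),\qquad Z=Z'+iZ''.$$
Invert the two transforms in (4.4). For the exponents of $(S_t,A_t)$, use real parts $(z,0)$ if $t\in U_0$ and $(\beta z,-\beta z)$ if $t\in U_1$. This gives
$$\prod_{t\in U}f_t=\int e^Z\,\mathcal D(\omega,\omega')\,d\omega\,d\omega',$$
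with a deterministic kernel satisfying
$$|\mathcal D|\le C^ke^{-z^2|U_0|-\kappa'z^2|U_1|}\prod_{t\in U}e^{-|\omega_t/z|^{1/2}-|z\omega'_t|^{1/2}}.\tag{4.6}$$
Here we used $\beta(1-a_0)=\kappa'$. The Jacobians $1/z$ and $z$ of the two inversions cancel.

By the Cauchy–Schwarz and Hölder inequalities, $\mathbb E|\mathcal C(\mathbf t)|e^{Z'}\le e^{C\log^2m}$. There are at most $e^{C\log^2m}$ tuples $\mathbf t$. By (4.6), the region in which some frequency exceeds $m^{1/20}$ in modulus contributes at most $\exp(C\log^2m-m^{1/50})=o(1)$ to (4.5). We discard this region.

On the remaining region, $Z$ is a tilt involving at most $km$ pixels. By (3.1),
$$|\mathbb Ee^Z|\le2\exp\big(\tfrac12\operatorname{Var}Z'-\tfrac12\operatorname{Var}Z''\big).\tag{4.7}$$
The errors in (4.1), multiplied by $O(k^2m^{1/10})$, still tend to zero. Hence
$$\operatorname{Var}Z'=z^2|U_0|+\kappa'z^2|U_1|+o(1),\qquad\operatorname{Var}Z''\ge(1-\alpha)\sum_{t\in U}\omega_t^2-o(1).\tag{4.8}$$

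**Step 3: the tilted means.** We claim that
$$\mathcal H\le C\big(1+z^2|U_1|+\operatorname{Var}Z''\big).\tag{4.9}$$
Write $Z=Z^0+Z^1$, where $Z^0=z\sum_{t\in U_0}S_t$. The patches of $U_0$ are disjoint. So the vector $\mathbb E[\mathbf x_tZ^0]-\boldsymbol\mu$ vanishes for $t\in U_0$, and it has norm $O(z)$ for $t\in U_1$. Bessel's inequality and (4.1) give
$$\sum_s|\mathbb E[x_sZ^1]|^2\le\nu^2\,\mathbb E|Z^1|^2\le C\big(1+z^2|U_1|+\operatorname{Var}Z''\big).$$
In each occupied cell choose a position attaining $H_Q$. A pixel lies in at most four of the chosen patches. The remainders in (3.2) contribute $O(km^{-3/5})$ to $\mathcal H$. This proves (4.9).

**Step 4: summation.** By (4.9), we can fix $c_0>0$ such that
$$c_0\mathcal H\le1+\tfrac12\delta z^2|U_1|+\tfrac14\operatorname{Var}Z''.$$
By definition of $\Xi$, we have $|\mathbb E[\mathcal C(\mathbf t)e^Z]|\le|\mathbb Ee^Z|\,e^{c_0\mathcal H}\,\Xi(\mathbf t)$. Combine this with (4.6)–(4.8). Each $\omega_t$ retains a Gaussian factor, whose integral is $O(1)$. Each $\omega'_t$ integrates to $O(1/z)$. The contribution of $\mathbf t$ to (4.5) is therefore at most $C^kw(U)\,\Xi(\mathbf t)$, where
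$$w(U)=q_0^{|U_0|}q_1^{|U_1|},\qquad q_0=e^{-z^2/2}/z,\qquad q_1=e^{-(\kappa'-\delta)z^2/2}.$$
Set $w=0$ on sets not contained in the far part of $\Lambda$.

We have $q_0\le q_1\le1$. Adding a new position multiplies $w$ by at most $q_1$. If its patch is disjoint from all those already present, the factor is at most $q_0$. The two sums in Definition 3.1 are thus at most $(k+4mkq_1+Mq_0)w(U)$ and $(k+4mq_1)w(U)$.

Since $Mq_0\le Cm$, the weight $w$ is $N$-spread with $N=Cm(1+kq_1)$. By Lemma 3.1, (4.5) is at most $(CN)^{k+1}$. Markov's inequality and $q_1\le K^{-\kappa+\varepsilon}$ complete the proof. ∎

Near patches share pixels with the reference patch, so conditioning on $\mathbf r$ fixes some of their entries. For them we need a bound that is uniform over very small sets.

**Lemma 4.4.** For deterministic $D\subset\mathbb Z^2$, w.h.p. $\|R_E(x1_D)\|^2\le Cm$ for all sets $E$ of at most $m/\log^{10}m$ near positions.

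*Proof.* All the pixels involved lie in one square of side $3\ell$. W.h.p. their squares sum to $O(m)$, which bounds the diagonal of each Gram matrix $R_E^\top R_E$.

Let $\Psi(x)$ be the maximum over $E$ of the norm of the off-diagonal part of $R_E(x)^\top R_E(x)$. Its entries are sums of products of two distinct pixels. Hence $\Psi$ is convex in each pixel separately and homogeneous of degree two. Let $x'$ be an independent copy of the field, and let $\epsilon$ be a field of independent signs. Jensen's inequality, followed by contraction in one coordinate at a time, gives
$$\mathbb E\Psi(x1_D)\le\mathbb E\Psi((x-x')1_D)\le\mathbb E\max_s|x_s-x'_s|^2\;\mathbb E\Psi(\epsilon)\le C\log^2m\;\mathbb E\Psi(\epsilon).$$

The additive map $(s_1,s_2)\mapsto s_1+3\ell s_2\pmod{9m}$ is injective on the square. It identifies each $R_E(\epsilon)$ with a column submatrix of one partial circulant matrix. By (P4) with $\delta=C/\log^3m$, and the trivial bound $\Psi(\epsilon)\le m^2$, we get $\mathbb E\Psi(\epsilon)\le Cm/\log^3m$. Thus $\mathbb E\Psi(x1_D)=o(m)$. ∎

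**Proposition 4.2.** Fix $\varepsilon>0$ and let $K\ge(\log m)^\varepsilon$. If $T_{\rm near}$ is the set of near positions in $T$, then w.h.p.
$$\|R_{T_{\rm near}}(x)\|^2\le Cm(1+K^{-\kappa}\log m).$$

*Proof.* Fix $\lambda\in(\sqrt\kappa,1)$ and a large integer $J$. Divide the pixels into $J$ classes according to their first coordinate modulo $J$. Since $J$ is fixed, it suffices to bound $R_{T_{\rm near}}(x1_D)$ for each class $D$.

Write $S_t=S'_t+S''_t$, where $S''_t$ collects the terms in which $p$ or $t+p$ belongs to $D$. There are at most $3m/J$ such terms. By Lemma 4.2(a), w.h.p. $T_{\rm near}\subset E'\cup E''$, where
$$E'=\{t\text{ near}:S'_t\ge\lambda z\},\qquad E''=\{t\text{ near}:S''_t\ge(1-\lambda)z\}.$$

By (4.2), w.h.p. $|E'|\le mK^{-\kappa}$. The set $E'$ is independent of $x1_D$, and $\Delta(E')\le|E'|$. Corollary 3.1, applied conditionally on $E'$, gives the required bound for $R_{E'}(x1_D)$.

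By (4.3), $\mathbb E|E''|\le mK^{-11/\varepsilon}\le m/\log^{11}m$ once $J$ is large enough. So w.h.p. Lemma 4.4 applies to $E''$. ∎

**Corollary 4.1.** Statement (H1) holds.

*Proof.* Apply Proposition 4.1 with $\kappa\varepsilon/2$ in place of $\varepsilon$. If $K\le(\log m)^{2/\kappa}$, then $K^{\kappa\varepsilon/2}\le(\log m)^\varepsilon$. For larger $K$, the bound of that proposition is $O(m)$.

Proposition 4.2 covers the near columns. Subtracting $\boldsymbol\mu$ from them changes the norm by $o(\sqrt m)$, by Lemma 4.2(c) and $\|\boldsymbol\mu\|=O(z)$. Finally, w.h.p. the reference column satisfies $\|\mathbf r-\boldsymbol\mu\|^2=O(m)$. ∎

### 4.3 Alignment bound

**Proposition 4.3.** Statement (H2) holds.

*Proof.* Fix a regular $\mathbf r$ and put $\mathbf u=\boldsymbol\Pi\psi(\mathbf r)/\|\boldsymbol\Pi\psi(\mathbf r)\|$. Its entries are $O(m^{-1/2})$. For far $t$, the variable $\langle\mathbf u,\mathbf x_t\rangle$ has variance $\nu^2$, and its covariance with $S_t$ is $\varrho+O(m^{-1/3})$.

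Fix $0<\delta<\varrho$. The Chernoff bound with exponent $zS_t-\delta z\nu^{-2}\langle\mathbf u,\mathbf x_t\rangle$ gives
$$\mathbb P_{\mathbf r}\big(S_t\ge z,\ \langle\mathbf u,\mathbf x_t\rangle\le(\varrho-\delta)z\big)\le2\exp\Big(-\frac{z^2}2-\frac{\delta^2z^2}{2\nu^2}\Big)=o(1/K).$$
By Lemma 4.2(a) and (c), w.h.p. all but $o(n)$ selected patches satisfy $\langle\mathbf u,\mathbf x_t\rangle>(\varrho-\delta)z$. Hence $\|\mathbf u^\top\mathbf Y\|^2\ge(1-o(1))n(\varrho-\delta)^2z^2$. Take $\delta$ small. ∎

### 4.4 Clustering bound

**Proposition 4.4.** Statement (H3) holds.

*Proof.* If $K\le(\log m)^{\varepsilon/2}$, the pigeonhole principle gives a tile with $cm/K$ selected positions, which is enough.

Otherwise $K\to\infty$. Fix a small $\delta>0$, and take $\gamma$ as in Lemma 4.3. Choose at least $cK$ tiles that consist of far positions of $\Lambda$ and whose lower corners are at mutual sup-distance at least $\ell$. The values of $A_t$ at these corners are independent. By (P1), each exceeds $(\sqrt\alpha-\delta)z$ with probability $K^{-(1-\delta/\sqrt\alpha)^2+o(1)}$. So w.h.p. one of them does. By Lemma 4.3, $A_t\ge(\sqrt\alpha-2\delta)z$ throughout that tile.

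Next fix a regular $\mathbf r$. In each chosen tile $Q$, count the positions with $B_t\ge(1-\sqrt\alpha+3\delta)z$. By (P2) and (4.1), one such event has probability $q+O(m^{-1/3})$, and two distinct ones have joint probability $q^2+O(m^{-1/3})$, where
$$q=\bar\Phi\Big(\frac{(1-\sqrt\alpha+3\delta)z}{\sqrt{1-\alpha}}\Big)\ge K^{-\kappa}(\log m)^{-\varepsilon/2}$$
if $\delta$ is small enough. Both $1/q$ and the number of tiles are bounded by powers of $\log m$. By Chebyshev's inequality, w.h.p. every count is at least $q|Q|/2$.

In the tile found above, the counted positions satisfy $S_t\ge(1+\delta)z$. They belong to $T$ by Lemma 4.2(b). ∎

### 4.5 Main results

**Theorem 4.1.** Suppose (A) holds, and fix $0<\varepsilon<1/4$. There is a constant $C$ such that the following hold w.h.p.

(a) The matrix with the mean patch removed satisfies
$$C^{-1}m\big(1+K^{-\kappa}(\log m)^{1-\varepsilon}\big)\le\|\mathbf Y^\circ\|^2\le Cm\big(1+K^{-\kappa}(\log m)^{1+\varepsilon}\big).$$
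The upper bound also holds for $\sigma_2(\mathbf Y)^2$.

(b) If $K\le(\log m)^{2/\kappa}$, then for all $j\le m^{1-\varepsilon}$,
$$\min\{\sigma_j(\mathbf Y)^2,\ \sigma_j(\mathbf Y^\circ)^2\}\ge nK^{-\kappa}(\log m)^{1-\varepsilon}.$$

(c) The matrix with mean-zero patches satisfies
$$(2\varrho^2-\varepsilon)\log K+K^{-\kappa}(\log m)^{1-\varepsilon}\le\frac{\|\mathbf Y\|^2}n\le(2\varrho^2+\varepsilon)\log K+K^{-\kappa}(\log m)^{1+\varepsilon}.$$

*Proof.* We use (H1)–(H3) with smaller values of $\varepsilon$, so that constants in front of powers of $\log m$ can be absorbed.

(b) The number of tiles is at most a power of $\log m$. So w.h.p. Lemma 3.2, with $\delta=\varepsilon/3$, holds in all of them. Apply it to the tile given by (H3). The singular values of both matrices in (2.1) dominate those of $\boldsymbol\Pi R_T(x)\boldsymbol\Pi$.

*Upper bounds in (a) and (c).* If $K\le(\log m)^{\varepsilon/2}$, Corollary 3.1 gives $\|R_T(x)\|^2\le\|R_\Lambda(x)\|^2\le Cm\log m$, which suffices. Otherwise put $\mathbf E=R_T(x)-\boldsymbol\mu\mathbf 1^\top$. Then
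$$\mathbf Y^\circ=\mathbf E\boldsymbol\Pi,\qquad\mathbf Y=\boldsymbol\Pi\boldsymbol\mu\mathbf 1^\top+\boldsymbol\Pi\mathbf E,\qquad\|\boldsymbol\Pi\boldsymbol\mu\mathbf 1^\top\|^2=(2\varrho^2+o(1))n\log K.\tag{4.10}$$
Now use (H1), together with $(u+v)^2\le(1+\delta)u^2+(1+1/\delta)v^2$ for small $\delta$.

*Lower bound in (a).* For $t\ne0$, the pairs $\{p,t+p\}$, $p\in P$, form paths, so at least $m/2$ of them are disjoint. Hence $\|\mathbf x_t-\mathbf x_0\|^2\ge cm$ except with probability $e^{-cm}$. A union bound over $\Lambda$ gives $\|\mathbf Y^\circ\|^2\ge cm$. The second term follows from (b) when $K\le(\log m)^{2/\kappa}$, and it is negligible otherwise.

*Lower bound in (c).* If $K\le\sqrt{\log m}$, the term $\log K$ is negligible and (b) suffices. If $K>(\log m)^{2/\kappa}$, the other term is negligible and (H2) suffices. In between, both bounds hold. Take their convex combination with a small fixed weight on (b). ∎

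**Theorem 4.2.** For every sequence of search windows satisfying (A) and every $\varepsilon>0$, w.h.p.
$$\|\mathbf Y\|^2\ge\Big(\frac{2\varrho^2}\kappa-\varepsilon\Big)n\log\log m .$$
The constant is optimal: if $K=(\log m)^{\theta+o(1)}$ with $\theta>1/\kappa$, then $\|\mathbf Y\|^2/(n\log\log m)\to2\varrho^2\theta$ in probability.

*Proof.* Apply Theorem 4.1(c) with a small parameter $\delta$. If $K\le(\log m)^{(1-2\delta)/\kappa}$, the second term of the lower bound is at least $(\log m)^\delta$. Otherwise the first term is at least $(2\varrho^2-\delta)(1-2\delta)\kappa^{-1}\log\log m$. For $\theta>1/\kappa$ and small $\delta$, the second terms of both bounds tend to zero. ∎

## 5 Consequences for Thresholding and Numerical Values

### 5.1 The thresholding step

The patch estimation step of [1] replaces each singular value $\sigma_j$ by $(\sigma_j-\tau_j)_+$. Fix $\lambda,\varepsilon_0>0$. We consider either the constant thresholds $\tau_j=\sqrt{\lambda m}$ or the thresholds $\tau_j=\lambda m/(\sigma_j+\varepsilon_0)$. The latter come from the logarithmic surrogate of [1], with weights evaluated at the input matrix. Both rules cut off at $(1+o(1))\sqrt{\lambda m}$, the scale suggested by independent entries.

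**Corollary 5.1.** Suppose (A) holds and $K=(\log m)^{\theta+o(1)}$.

(a) If $\theta<1/\kappa$, then for every $\lambda$, thresholding $\mathbf Y$ or $\mathbf Y^\circ$ returns w.h.p. a matrix of rank $m^{1-o(1)}$.

(b) If $\theta>1/\kappa$ and $\lambda$ is a sufficiently large constant, then w.h.p. thresholding $\mathbf Y^\circ$ returns zero, while thresholding $\mathbf Y$ returns a matrix of rank one. The reference column $\hat{\mathbf r}$ of the latter satisfies
$$\frac{\|\hat{\mathbf r}\|^2}{\|\boldsymbol\Pi\mathbf r\|^2}\to\operatorname{Corr}(X,\psi(X))^2>0\qquad\text{in probability}.$$

*Proof.* The ranks follow from Theorem 4.1. In case (b), (H1) gives $\|\mathbf E\|=O(\sqrt m)=o(\|\mathbf Y\|)$ in (4.10). So the top left singular vector of $\mathbf Y$ is $\pm\mathbf u+o(1)$, with $\mathbf u$ as in Proposition 4.3. Since $\tau_1/\sigma_1\to0$, we have $\hat{\mathbf r}=\langle\mathbf u,\mathbf r\rangle\mathbf u+o(\sqrt m)$. The law of large numbers gives the limit. It is positive because $\psi$ is strictly increasing. ∎

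Above the critical window, the two normalizations thus behave differently. Subtracting the mean patch lets thresholding remove the whole fluctuation around it. Normalizing each patch separately returns a fixed fraction of the reference patch's own speckle.

### 5.2 Values of the constants

Let $L=1$, so that $\eta,\eta'$ are standard exponential variables. Then $\phi(X-X')=-\frac12\log(V(1-V))$, where $V=\eta/(\eta+\eta')$ is uniform. Its variance is $1-\pi^2/12$. Moreover,
$$\mathbb E[\phi(X-X')\mid\eta]=\tfrac12\log\eta+\int_0^\infty\frac{e^{-u\eta}}{1+u}\,du+\text{const}.$$
We use $\mathbb Ee^{-u\eta}=1/(1+u)$ and $\operatorname{Cov}(\log\eta,e^{-u\eta})=-\log(1+u)/(1+u)$. The integral has variance $\pi^2/6-1$, and its covariance with $\log\eta$ is $-1$. The conditional expectation therefore has variance $5\pi^2/24-2$. It follows that
$$c_1^2=3-\frac{7\pi^2}{24},\qquad\alpha=\frac{5\pi^2-48}{72-7\pi^2}.$$

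Frullani's formula for the logarithm gives
$$c_1\psi(X)=\frac{\pi^2}{12}-\int_0^\infty\frac{\log(1+u)}{u(1+u)}\,e^{-u\eta}\,du .$$
Hence $c_1\operatorname{Cov}(X,\psi(X))=2\zeta(3)-2$. Expanding $(1+u+v)^{-1}=\sum_{j\ge0}(uv)^j[(1+u)(1+v)]^{-j-1}$ in the second moment gives
$$c_1^2\varrho^2=\sum_{j\ge1}\Big(\frac{\frac12+\dots+\frac1{j+1}}{j(j+1)}\Big)^2=0.1016\ldots$$

**Table 1.** Constants for single-look speckle, rounded.

| $\alpha$ | $1/\kappa$ | $\varrho^2$ | $2\varrho^2/\kappa$ | $\operatorname{Corr}(X,\psi(X))^2$ |
|---|---|---|---|---|
| 0.463 | 5.26 | 0.838 | 8.80 | 0.977 |

As $L\to\infty$, the variable $8L(\phi(X-X')-\log2)$ converges, with its moments, to the squared difference of two independent standard normal variables. Thus $\alpha\to1/3$, and the critical exponent $1/\kappa$ tends to $2+\sqrt3$.

## 6 Conclusions

We have determined the noise level of block-matched patch matrices on a flat speckled image, allowing all overlapping candidates. Overlap and selection trade off at the window size $n(\log m)^{1/\kappa}$. With mean-zero patches, even the best window leaves a squared norm of order $n\log\log m$, with a sharp constant. The order predicted by independent entries is recovered by subtracting the mean patch and searching beyond the critical window.

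The results are asymptotic in the patch size, and we do not claim numerical accuracy for the $10\times10$ patches used in [1]. They concern one matching and thresholding step, before the patches are aggregated. It remains open whether $\|\mathbf Y^\circ\|$ is asymptotic to $\nu(\sqrt m+\sqrt n)$ above the critical window.

## References

[1] X. Liu, J. Lu, L. Shen, C. Xu and Y. Xu, *Multiplicative noise removal: nonlocal low-rank model and its proximal alternating reweighted minimization algorithm*, arXiv:2002.07633, 2020.

[2] S. Parrilli, M. Poderico, C. V. Angelino and L. Verdoliva, *A nonlocal SAR image denoising algorithm based on LLMMSE wavelet shrinkage*, IEEE Trans. Geosci. Remote Sens., 50 (2012).

[3] S. Gu, L. Zhang, W. Zuo and X. Feng, *Weighted nuclear norm minimization with application to image denoising*, Proc. CVPR, 2014.

[4] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, *On the limit of the largest eigenvalue of the large dimensional sample covariance matrix*, Probab. Theory Related Fields, 78 (1988).

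[5] X. Hu et al., *Closed-form nonlocal shrinkage for multiplicative image denoising and SAR despeckling*, arXiv:2608.15028, 2026.

[6] W. Wang et al., *Nonconvex singular-value shrinkage for low-rank image denoising: global linear convergence and oracle error bounds*, arXiv:2612.06100, 2026.

[7] I. Frosio and J. Kautz, *Statistical nearest neighbors for image denoising*, IEEE Trans. Image Process., 28 (2019).

[8] A. Balanov, A. Zabatani and T. Bendory, *Structure from noise: confirmation bias in particle picking in structural biology*, arXiv:2507.03951, 2025.

[9] Y. Mäkinen, L. Azzari and A. Foi, *Collaborative filtering of correlated noise: exact transform-domain variance for improved shrinkage and patch matching*, IEEE Trans. Image Process., 29 (2020).

[10] M. W. Meckes, *On the spectral norm of a random Toeplitz matrix*, Electron. Commun. Probab., 12 (2007).

[11] A. Sen and B. Virág, *The top eigenvalue of the random Toeplitz matrix and the sine kernel*, Ann. Probab., 41 (2013).

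[12] A. Onatski, *Precise asymptotics for the norm of large random rectangular Toeplitz matrices*, arXiv:2509.04349, 2025.

[13] P. Loubaton, *On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices*, J. Theoret. Probab., 29 (2016).

[14] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023).

[15] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., 44 (2016).

[16] F. Krahmer, S. Mendelson and H. Rauhut, *Suprema of chaos processes and the restricted isometry property*, Comm. Pure Appl. Math., 67 (2014).

[17] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[18] V. Bentkus, *A Lyapunov-type bound in $\mathbb R^d$*, Theory Probab. Appl., 49 (2005).

[19] R. Cairoli, *Une inégalité pour martingales à indices multiples et ses applications*, Séminaire de Probabilités IV, Springer, 1970.
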